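# Self-Distillation with Many Classes: Label Elimination and the Advantage of Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-round self-distillation of a linear probe has been explained as label averaging, on the basis of a linearized softmax. We ask what the exact softmax does when the number of classes $K$ is large. We prove that, with weight decay at its natural scale, each round converges to a constrained nonnegative lasso on the previous outputs. For well-conditioned Gram matrices the error is of order $\log\log K/\log K$, and this order is tight. For hierarchical features we solve the limit in closed form. No probability passes to labels that an instance was not given. Instead, each given label is eliminated at a finite time, and one soft distillation round reproduces any number of rounds. Under label noise, perfect accuracy depends on whether the last wrong label disappears before the first class does. As a consequence, there are datasets on which every round of self-distillation has accuracy close to zero, while one student trained on the teacher's top two labels is perfect.

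## 1 Introduction

In knowledge distillation, a student is fitted to the output probabilities of a teacher (Hinton et al., 2015). The student can improve on the teacher even when the two share an architecture, and repeating the procedure can help further (Furlanello et al., 2018).

Jeong & Chung (2025) explained this effect for a softmax classifier on fixed features. After linearizing the softmax, they showed that each round averages labels over correlated instances. In their class and superclass model, enough rounds correct every noisy label, provided that the true label is the most frequent one in each class. They also proposed a partial label learning (PLL) student, trained on the teacher's top two labels, to obtain this gain in one round.

The linearization needs small logits, and they validate it numerically with four classes. However, a label can hold constant probability among $K$ classes only if its centered logit is at least about $\log K$. With unit-norm features and their reported CIFAR-100 parameters, the linearized formula itself gives a logit gap of about $32$ on clean labels. This raises our first question: **what becomes of label averaging when there are many classes?**

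In the linearized theory, the guarantee for multi-round distillation approaches the guarantee for the PLL student as the number of rounds grows. Hence our second question: **is the PLL student only a shortcut, or can it succeed where every round fails?**

**Our Contributions**

- **The Many-Class Limit.** For arbitrary features and labels, we bound the distance between exact-softmax self-distillation and an iterated nonnegative lasso (Theorem 3.1).
- **Label Elimination.** We characterize the nonsingular Gram matrices for which the limit never spreads a label, and solve the dynamics for all of them (Theorem 4.1). They include hierarchies of any depth.
- **A Criterion for Noise Correction.** In the class and superclass model, we give conditions for success and for failure that match up to three rounds' worth of weight decay (Theorem 5.1). The given labels need not be balanced or confined to superclasses.
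- **A Separation for Partial Labels.** At a common weight decay, the PLL student can be perfect while all multi-round students have arbitrarily low accuracy (Theorem 6.2).

**Related Works.** For squared loss, repeated self-distillation is a spectral filter (Mobahi et al., 2020), whose gains are studied by Pareek et al. (2024) and Lecoiu et al. (2026). For cross-entropy, Das & Sanghavi (2023), Takanami et al. (2025) and Dang et al. (2026) treat two classes. The closest work is Jeong & Chung (2025), whose setting, Gram model and PLL student we adopt. Their theorems assume the linearized softmax, so ours describe a different regime and do not contradict them.

Several ingredients are known. The low-temperature limit of the softmax is standard (see Blondel et al., 2020). Chen & Rosenfeld (2000) observed that a Gaussian prior discounts counts logarithmically in maximum entropy models. Burger et al. (2016) proved finite extinction for flows of one-homogeneous functionals, and gave conditions under which the flow equals the regularization path. Efron et al. (2004) gave a related condition for monotone lasso paths. Proposition 3.2 and Theorem 4.1(i) adapt these arguments to our constrained problem. The vectors that govern elimination are the *weightings* of Leinster & Meckes (2016). To our knowledge, the reduction of self-distillation to such a flow, and its consequences, are new.

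## 2 Preliminaries and Overview of Results

**Notation.** Rows of output matrices index instances, and columns index labels. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|A\|_N=\|A\|_F/\sqrt N$ for a matrix with $N$ rows. Let
$$\Delta=\Big\{y\in\mathbb R^K:y\ge0,\ \textstyle\sum_k y_k\le1\Big\},\qquad \varepsilon_K=\frac{\log\log K}{\log K}.$$

### 2.1 Setting: Self-Distillation with the Exact Softmax

We have $N$ instances with unit-norm features $\phi_i$, Gram matrix $\Phi_{ij}=\langle\phi_i,\phi_j\rangle$, and given labels $\hat y_i\in[K]$. The initial targets form a row-stochastic matrix $Y^{(0)}$, usually the one-hot encoding of the given labels. Model $t\ge1$ minimizes
$$\frac1N\sum_{i=1}^N \mathsf{CE}\big(y_i^{(t-1)},\sigma(\theta^\top\phi_i)\big)+\frac{\lambda_t}{2}\|\theta\|_F^2,$$
where $\sigma$ is the softmax, and its outputs form $Y^{(t)}$. Model 1 is the teacher.

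Let $Z^{(t)}$ be the matrix of logits divided by $\log K$, and put $\kappa_t=N\lambda_t\log K$. Setting the gradient to zero gives
$$\kappa_tZ^{(t)}=\Phi\big(Y^{(t-1)}-Y^{(t)}\big),\qquad y_i^{(t)}=\sigma\big(z_i^{(t)}\log K\big).\tag{1}$$
In particular, each row of $Z^{(t)}$ sums to zero. We write $\lambda$ and $\kappa$ when all rounds use the same weight decay. *Accuracy* is the fraction of training instances whose largest output is at their true class.

In the *block model* of Jeong & Chung (2025), each class has $n$ instances and the classes are grouped into superclasses. For $i\neq j$,
$$\Phi_{ij}=\begin{cases}c&\text{same true class},\\ d&\text{different classes in one superclass},\\ 0&\text{different superclasses},\end{cases}\qquad 1>c>d\ge0.\tag{2}$$
Let $n_{kl}$ be the number of instances of class $k$ with given label $l$. With the linearized softmax, (1) becomes
$$Y^{(t)}-\tfrac1K=\big[\Phi(\Phi+KN\lambda I)^{-1}\big]^t\big(Y^{(0)}-\tfrac1K\big).\tag{3}$$
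Suppose the given labels are balanced, stay within superclasses, and satisfy $n_{kk}>n_{kl}$ for all $l\ne k$. Then (3) has 100% accuracy for all large $t$.

### 2.2 Overview of Our Results

**Theorem 2.1 (Informal version of Thms. 3.1 and 4.1).** *As $K\to\infty$ with $\kappa$ fixed, self-distillation soft-thresholds its targets. In the block model with $d=0$, an instance of class $k$ with given label $l$ assigns that label the limiting probability*
$$\Big(1-\frac{t\kappa}{1-c+c\,n_{kl}}\Big)_+,$$
*and assigns every other label limiting probability zero.*

Rare labels therefore disappear first. Once an instance has lost its given label, its prediction is decided among labels of vanishing probability.

**Theorem 2.2 (Informal version of Thm. 5.1).** *For small $d>0$ and small $\kappa$, with balanced labels and each label most frequent in its own class, the threshold for some round to be perfect is*
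$$\min_k n_{kk}>\max_{k\ne l}n_{kl}\quad\text{within each superclass}.$$

This condition compares counts across different classes. For small $d$, the PLL student needs only comparisons within each class, which leads to the separation in Section 6. Full proofs are in the Appendix.

## 3 The Many-Class Limit of Multi-Round Self-Distillation

Set $\bar Y^{(0)}=Y^{(0)}$ and define the *limit process* by
$$\bar Y^{(t)}\in\operatorname*{arg\,min}_{Y\in\Delta^N}\ \frac12\big\|\Phi^{1/2}(Y-\bar Y^{(t-1)})\big\|_F^2+\kappa_t\sum_{i,l}Y_{il},\qquad \bar Z^{(t)}=\frac{\Phi(\bar Y^{(t-1)}-\bar Y^{(t)})}{\kappa_t}.\tag{4}$$
A row of $\bar Y^{(t)}$ may sum to less than one. The missing mass represents probability spread thinly over many classes.

**Theorem 3.1.** *Let $K\ge16$ and $\rho=\|\Phi\|/\min_{r\le t}\kappa_r$.*

*(a) For all features and initial targets,*
$$\|Z^{(t)}-\bar Z^{(t)}\|_N\le32\,t\rho(1+\rho)\sqrt{\varepsilon_K}.$$

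*(b) If $\Phi$ is nonsingular with condition number $\chi$, then*
$$\|Z^{(t)}-\bar Z^{(t)}\|_N\le48\,t\rho(1+\rho)\sqrt\chi\,\varepsilon_K,\qquad \|Y^{(t)}-\bar Y^{(t)}\|_N\le24\,t(1+\rho)\chi\,\varepsilon_K.$$

*(c) For $\Phi=I$, $\kappa=t=1$ and one-hot targets, both errors in (b) exceed $\varepsilon_K/2$.*

The bounds have no direct dependence on $N$, so all $K$ classes may be populated. Part (a) also allows more instances than feature dimensions.

*Proof Sketch.* The many labels with small logits contribute about $K$ to the softmax denominator. Together they act as one extra label whose scaled logit is $1$. Thus the graph of the softmax is close to the graph of an argmax that abstains below $1$. The latter graph is the optimality condition of (4), and its monotonicity controls the accumulated error. ∎

In (3), confidence decays geometrically. In the limit process it vanishes after finitely many rounds, whatever the features are.

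**Proposition 3.2.** *For one-hot targets, column $l$ of $\bar Y^{(t)}$ is zero whenever $t\kappa\ge\|\sum_{i:\hat y_i=l}\phi_i\|$.*

## 4 Label Elimination Effect of Multi-Round Self-Distillation

Assume that $\Phi$ is nonsingular. For a set $S$ of instances, let $w_S=\Phi_{SS}^{-1}\mathbf 1$, extended by zero outside $S$, and let $h_S=\Phi w_S$. We put $w_\emptyset=0$. Consider the condition
$$w_S\ge0\quad\text{for every }S.\tag{W}$$
Under (W), define the *elimination flow* by $Y(0)=Y^{(0)}$ and
$$\frac{d}{ds}Y_{\cdot l}(s)=-w_{S_l(s)},\qquad S_l(s)=\{i:Y_{il}(s)>0\}.\tag{5}$$
Each column decreases linearly until an entry reaches zero, and then continues on the smaller support.

**Theorem 4.1.** *(i) Assume (W), and let $s_t=\kappa_1+\dots+\kappa_t$. For all initial targets,*
$$\bar Y^{(t)}=Y(s_t),\qquad \bar Z^{(t)}_{\cdot l}=\frac1{\kappa_t}\int_{s_{t-1}}^{s_t}h_{S_l(s)}\,ds.\tag{6}$$
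*Column $l$ of the flow first vanishes at time $T_l=\max_i[\Phi Y^{(0)}]_{il}$.*

*(ii) If (W) fails and $K\ge N$, there are one-hot targets such that, for all small $\kappa$, $\bar Y^{(1)}$ gives some instance positive probability on a label it was not given.*

Thus (W) is exactly the condition under which labels never spread. Since $\bar Y^{(t)}$ then depends only on the total weight decay, the early rounds can be merged.

**Corollary 4.2 (One round suffices).** *Assume (W), $K\ge16$ and $t\ge2$. Train a teacher with weight decay $(t-1)\lambda$, and one student with weight decay $\lambda$. The student's scaled logits differ from those of model $t$ with constant weight decay $\lambda$ by at most $48(t+2)\rho(1+\rho)\sqrt\chi\,\varepsilon_K$ in $\|\cdot\|_N$.*

*Proof.* By (6), the two procedures have the same limiting logits. Apply Theorem 3.1(b) to each. ∎

Hierarchical features satisfy (W). A symmetric nonnegative matrix is *strictly ultrametric* if $\Phi_{ij}\ge\min(\Phi_{ik},\Phi_{kj})$ for all $i,j,k$, and $\Phi_{ii}>\Phi_{ij}$ for $j\ne i$. The block model is an example. Martínez, Michon & San Martín (1994) proved that such a matrix is invertible, and that its inverse has nonpositive off-diagonal entries and positive row sums. Applying this to principal submatrices gives $w_S>0$ on $S$.

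For these matrices we can control the exact models at arbitrarily late rounds. Call a set $B$ of instances a *block* if its features are orthogonal to those of all other instances. Both (1) and (4) split over blocks, and we compute all times within the block.

**Theorem 4.3.** *Fix $\kappa>0$ and a block with strictly ultrametric Gram matrix $\Phi_{BB}$. There is $K_0$ such that the following hold for all $K\ge K_0$ and all given labels.*

*(a) If the given label of instance $i$ reaches zero in (5) at time $\tau_i$, then every model $t\le\tau_i/\kappa$ predicts $\hat y_i$ on $i$.*

*(b) Suppose $\Phi_{BB}$ has positive entries and $\lceil T_l/\kappa\rceil<\lceil T_{l'}/\kappa\rceil$ for some label $l'$. Then no model $t>\lceil T_l/\kappa\rceil$ predicts $l$ anywhere in $B$.*

In particular, a label that outlasts all others by a round is eventually predicted on the whole block. This can happen with perfectly balanced labels.

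## 5 Gain and Failure in Label-Noise Scenarios

Fix a superclass $\Omega$ in the block model, and put $\alpha(m)=1-c+(c-d)m$.

**Lemma 5.1.** *If $k\in\Omega$ and $n_{kl}>0$, label $l$ is eliminated from class $k$ at time*
$$\tau_{kl}=\alpha(n_{kl})+d\sum_{j\in\Omega}n_{jl}\min\Big\{1,\frac{\alpha(n_{kl})}{\alpha(n_{jl})}\Big\}.$$
*Hence $T_l=\alpha(\max_{k\in\Omega}n_{kl})+d\sum_{k\in\Omega}n_{kl}$ for every label that occurs.*

Let $\tau^-$ be the largest $\tau_{kl}$ with $l\ne k$, or zero if there is no noise. Let $\tau^+=\min_{l\in\Omega}T_l$. The last wrong label disappears at $\tau^-$, and the first class label disappears at $\tau^+$.

**Theorem 5.1.** *Assume $n_{kk}\ge\max\{1,\frac{d(1-c)}{c(c-d)}\}$ for all $k\in\Omega$. For $K\ge K_0(c,d,n,|\Omega|,\kappa)$, the following hold.*

*(i) Every model $t$ with $\tau^-+\kappa\le t\kappa\le\tau^+$ has 100% accuracy on $\Omega$. Such a model exists if $\tau^+-\tau^-\ge2\kappa$.*

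*(ii) If $d>0$ and $\tau^+-\tau^-\le-\kappa$, no model $t\ge1$ has 100% accuracy on $\Omega$.*

*Proof Sketch.* Between $\tau^-$ and $\tau^+$, the surviving labels are exactly the correct ones, so (6) ranks the true class first. If the two times are reversed, a class is lost permanently before all the noise is removed. ∎

**Remark 1 (Comparison with label averaging).** Suppose that noise is present, the given labels are balanced and stay in $\Omega$, and each label is most frequent in its own class. Lemma 5.1 gives
$$0\le\tau^+-\tau^--(c-d)\Big(\min_kn_{kk}-\max_{k\ne l}n_{kl}\Big)\le dn,$$
which is the threshold in Theorem 2.2.

## 6 Partial Labels Can Outperform Every Round

The PLL student uses the teacher's weight decay. Its targets put weight $1/2$ on each of the teacher's two largest outputs, with ties broken arbitrarily.

**Theorem 6.1.** *Let $\kappa<1/2$ and $\gamma=|\Omega|d/(c-d)$. Suppose that for all $k\in\Omega$ and $l\ne k$,*
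$$\alpha(n_{kk})>(1+\gamma)\,\alpha(n_{kl}),\qquad \alpha(n)>(1+\gamma)\,\alpha(n_{kk}+n_{kl}).\tag{7}$$
*Then, for all large $K$, the PLL student has 100% accuracy on $\Omega$.*

For small $d$, condition (7) holds when each class has its true label as a strict plurality and contains at least two different wrong labels.

**Theorem 6.2.** *For every $\delta>0$, there are parameters $n$ and $1>c>d>0$, a superclass size $m$, and a noise pattern shared by all superclasses, with the following properties. The given labels are balanced, stay within superclasses, and satisfy $n_{kk}\ge2n_{kl}$ for $l\neq k$. For every $\kappa\in(0,1/2)$ and all sufficiently large multiples $K$ of $m$,*
$$\sup_{t\ge1}\ \mathrm{Accuracy}(\text{model }t)\le\delta,\qquad \mathrm{Accuracy}(\text{PLL student})=1.$$

On the same data, the linearized formula (3) has 100% accuracy for all large $t$.

*Proof Sketch.* Place many groups of classes, with very different noise levels, in one superclass. At any round, the noisier groups have been forgotten and the cleaner groups still reproduce their wrong labels. At most one noise level lies in between. Condition (7) holds at all levels at once. ∎

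## 7 Conclusion

With many classes, self-distillation through the exact softmax acts as an iterated lasso. On hierarchical features it eliminates labels at explicit times, wrong and correct ones alike. Multi-round distillation succeeds when all wrong labels go first, and in that case one round from a suitably regularized teacher is enough. Top-two refinement does not depend on this order and can succeed when no stopping time does.

## A Limitations and Future Works

Convergence in $K$ is logarithmic and our constants are large. We report no experiments and do not claim numerical accuracy at $K=100$. The results on predicted labels fix $n$ before $K$ grows, except for Remark 2 in Appendix C. They concern the true labels of training instances. Theorem 6.2 does not cover much stronger weight decay, where logits are small and linearization is appropriate. Describing the transition between averaging and elimination remains open.

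## B Proofs of Theorem 3.1 and Proposition 3.2

Let $\mathcal G$ be the set of pairs $(z,y)$ such that $y$ maximizes $\langle y,z-\mathbf 1\rangle$ over $\Delta$. With $f(z)=\max\{1,\max_kz_k\}$, this means that $y\in\Delta$ and
$$y_k>0\Rightarrow z_k=f(z),\qquad \textstyle\sum_ky_k<1\Rightarrow f(z)=1.\tag{8}$$
By convexity, $\bar Y^{(t)}$ solves (4) if and only if every pair of rows $(\bar z_i^{(t)},\bar y_i^{(t)})$ lies in $\mathcal G$. Adding the maximality inequalities of two pairs in $\mathcal G$ gives
$$\langle z-z',y-y'\rangle\ge0.\tag{9}$$
Write $L=\log K$ and $\varepsilon=\varepsilon_K$. For $K\ge16$ we have $1/L\le\varepsilon\le1/e$ and $K^{-2\varepsilon}=L^{-2}$.

**Lemma B.1.** *If $\sum_kz_k=0$ and $y=\sigma(Lz)$, there is $(z',y')\in\mathcal G$ with*
$$\|z'-z\|\le8\varepsilon\|z\|,\qquad \|y'-y\|\le4\varepsilon(1+\|z\|).$$

*Proof.* Put $u=L^{-1}\log\sum_kK^{z_k}$, so that $y_k=K^{z_k-u}$. We have $u\ge\max_kz_k$, and $u\ge1$ by Jensen's inequality. Let $S=\{k:z_k\ge u-2\varepsilon\}$.

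Outside $S$ we have $y_k<L^{-2}$. On $S$ we have $z_k\ge1-2/e>1/4$, so $|S|\le16\|z\|^2$. We will change $z$ only on $S$, by at most $2\varepsilon$ per coordinate. This gives the first bound.

*Case 1: $u\le1+2\varepsilon$.* Set $z'_k=1$ on $S$, and let $y'$ equal $y$ on $S$ and zero elsewhere. Outside $S$ we have $z_k<1$, so (8) holds. Moreover,
$$\|y'-y\|^2=\sum_{k\notin S}y_k^2\le L^{-2}\le\varepsilon^2.$$

*Case 2: $u>1+2\varepsilon$.* Now $K^{-u}\le1/(KL^2)$. We bound $\mu=\sum_{k\notin S}y_k$. Coordinates with $z_k\le1/L$ contribute at most $e/L^2$ in total. The function $K^x/x^2$ is log-convex for $x>0$, so its maximum on $[1/L,u-2\varepsilon]$ is at an endpoint. Each remaining coordinate outside $S$ therefore satisfies
$$y_k\le z_k^2\max\{e/K,\,L^{-2}\}\le2z_k^2/L^2.$$
Hence $\mu\le(e+2\|z\|^2)/L^2$. Since $\mu\le1$, we get $\mu\le\sqrt\mu\le2\varepsilon(1+\|z\|)$.

If $S\ne\emptyset$, set $z'_k=u$ on $S$, and obtain $y'$ by moving all the mass outside $S$ to one coordinate in $S$. Then (8) holds. If $S=\emptyset$, then $\mu=1$, and we take any $y'$ with $(z,y')\in\mathcal G$. In both situations $\|y'-y\|\le2\mu$. ∎

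### B.1 Proof of Theorem 3.1

Use the inner product $\langle A,A'\rangle=\operatorname{tr}(A^\top A')/N$ and the seminorm $\|A\|_\Phi=\langle A,\Phi A\rangle^{1/2}$. Put
$$M=\|\Phi\|,\qquad E_r=Y^{(r)}-\bar Y^{(r)},\qquad e_r=\|E_r\|_\Phi.$$
Then $e_0=0$, and (1) and (4) give
$$\kappa_r(Z^{(r)}-\bar Z^{(r)})=\Phi(E_{r-1}-E_r),\qquad \|Z^{(t)}-\bar Z^{(t)}\|_N\le\frac{\sqrt M\,(e_{t-1}+e_t)}{\kappa_t}.\tag{10}$$

Fix $r\le t$. By (1), $\kappa_r\|Z^{(r)}\|_N\le2M$. Lemma B.1 provides matrices $P,Q$ such that the rows of $(Z^{(r)}+P,\,Y^{(r)}+Q)$ lie in $\mathcal G$, with
$$\kappa_r\|P\|_N\le16\varepsilon M,\qquad \|Q\|_N\le4\varepsilon(1+2\rho).$$
Let $F=E_r+Q$. By (9) and (10),
$$0\le\langle\Phi(E_{r-1}+Q-F),F\rangle+\kappa_r\langle P,F\rangle.$$
The Cauchy–Schwarz and triangle inequalities now give
$$\|F\|_\Phi^2\le\big(e_{r-1}+\sqrt M\|Q\|_N\big)\|F\|_\Phi+16\varepsilon M\|F\|_N,\qquad e_r\le\|F\|_\Phi+\sqrt M\|Q\|_N.\tag{11}$$

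(a) Each row of $F$ is a difference of points of $\Delta$, so $\|F\|_N\le2$. For $a,b\ge0$, the inequality $x^2\le ax+b$ implies $x\le a+\sqrt b$. Thus (11) yields
$$e_r-e_{r-1}\le\sqrt M\big(8(1+2\rho)\varepsilon+\sqrt{32\varepsilon}\big)\le16(1+\rho)\sqrt{M\varepsilon}.$$
Sum over $r$ and apply (10).

(b) Here $\|A\|_N\le\sqrt{\chi/M}\,\|A\|_\Phi$ for every $A$. Using this for $F$ in (11) yields
$$e_r-e_{r-1}\le\sqrt M\,\varepsilon\big(8(1+2\rho)+16\sqrt\chi\big)\le24(1+\rho)\sqrt{\chi M}\,\varepsilon.$$
Sum over $r$. The logit bound follows from (10), and the output bound from $\|E_t\|_N\le\sqrt{\chi/M}\,e_t$.

(c) In this case $\bar Y^{(1)}=0$ and $Z^{(1)}-\bar Z^{(1)}=-Y^{(1)}$. Let $p$ be the teacher's probability on an instance's given label. That label has scaled logit $1-p$, and all other logits are negative. Hence $p\ge K^{1-p}/(2K)$. If $p\le\varepsilon/2$, this gives $p\ge1/(2\sqrt L)>\varepsilon/2$, a contradiction. ∎

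### B.2 Proof of Proposition 3.2

Let $\eta_t=\sum_i\bar Y^{(t)}_{il}\phi_i$. By (4), (8) and $\|\phi_i\|=1$,
$$\langle\eta_t,\eta_{t-1}-\eta_t\rangle=\kappa\sum_i\bar Y^{(t)}_{il}\bar Z^{(t)}_{il}\ge\kappa\sum_i\bar Y^{(t)}_{il}\ge\kappa\|\eta_t\|.$$
If column $l$ is nonzero at round $t$, the left side is positive, and so $0<\|\eta_t\|\le\|\eta_{t-1}\|-\kappa$. The column is then also nonzero at round $t-1$. Iterating gives $t\kappa<\|\eta_0\|$. ∎

## C Proofs of Theorems 4.1 and 4.3

We have $h_S=1$ on $S$. For $j\notin S$, block elimination gives
$$[w_{S\cup\{j\}}]_j=\frac{1-h_S(j)}{\Phi_{jj}-\Phi_{jS}\Phi_{SS}^{-1}\Phi_{Sj}},\tag{12}$$
and the denominator is positive.

### C.1 Proof of Theorem 4.1

(i) For nonempty $S$, the vector $w_S$ is nonnegative and nonzero. Hence each column of the flow vanishes after at most $N$ linear pieces. By (W) and (12), $h_S\le1$ everywhere.

Column $l$ of $\Phi(Y(s_{t-1})-Y(s_t))/\kappa_t$ is the average in (6), so its entries are at most $1$. If $Y_{il}(s_t)>0$, then $i\in S_l(s)$ for all $s\le s_t$, and the corresponding entry equals $1$. The rows of $Y(s_t)$ lie in $\Delta$, so (8) holds. Since (4) is strictly convex, induction on $t$ proves (6).

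Let $T_l$ be the time at which column $l$ first vanishes. Then
$$\Phi Y^{(0)}_{\cdot l}=\int_0^{T_l}h_{S_l(s)}\,ds\le T_l\mathbf 1,$$
with equality at every instance in the last nonempty support. This proves the formula for $T_l$, which is trivial for a zero column.

(ii) Take a minimal set violating (W), and write it as $S\cup\{j\}$, where $j\notin S$ has negative weight. Singletons have weight $1$, so $S\ne\emptyset$. Minimality gives $w_S\ge0$, and (12) gives $h_S(j)>1$. Assign label 1 to $S$, and a label of its own to every other instance.

Suppose that $\bar Y^{(1)}$ vanishes outside the given labels. Among matrices with this support, (4) splits over columns. A column supported on $A$ has unconstrained minimizer $\mathbf 1_A-\kappa w_A$. Here $A$ is $S$ or a singleton, so this minimizer is feasible for small $\kappa$. Thus row $j$ of $\bar Y^{(1)}$ sums to $1-\kappa<1$, while $\bar Z^{(1)}_{j1}=h_S(j)>1$. This contradicts (8). ∎

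### C.2 Proof of Theorem 4.3

We work within $B$ and write $\Phi$ for $\Phi_{BB}$. Strict positivity of the weights, nonnegativity of $\Phi$, and (12) give
$$0<w_S\le1\ \text{ on }S,\qquad 0\le h_S<1\ \text{ outside }S.\tag{13}$$
Also $T_l\le|B|$ for every label.

**Lemma C.1.** *There is $K_0(\Phi,\kappa)$ with the following property. For $K\ge K_0$, for one-hot or equally weighted two-hot initial targets, and for $t\le|B|/\kappa+2$, every strict inequality between two entries of $\bar Z^{(t)}$ also holds for $Z^{(t)}$. The same is true of $\bar Y^{(t)}$ and $Y^{(t)}$.*

*Proof.* Up to renaming labels, there are finitely many such target patterns on $B$. By (6), unused labels have zero columns in the limit, and the other columns do not depend on $K$. The nonzero gaps therefore have a positive lower bound.

The proof of Theorem 3.1 uses only (1) and (4), so it applies to $B$ alone. Each entrywise error is at most $\sqrt{|B|}$ times the bound in part (b), and so tends to zero uniformly. ∎

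**Lemma C.2.** *For any $K$, if $Y^{(t-1)}_{il'}>Y^{(t-1)}_{il}$ for all $i\in B$, then $Y^{(t)}_{il'}>Y^{(t)}_{il}$ for all $i\in B$.*

*Proof.* Let $v=Z^{(t)}_{\cdot l'}-Z^{(t)}_{\cdot l}$ and $D^{(t)}=Y^{(t)}_{\cdot l'}-Y^{(t)}_{\cdot l}$. These vectors have the same signs. By (1),
$$D^{(t-1)}=D^{(t)}+\kappa\Phi^{-1}v.$$
Suppose the smallest entry $v_i$ is nonpositive. Since $\Phi^{-1}$ has positive row sums and nonpositive off-diagonal entries,
$$[\Phi^{-1}v]_i=v_i\sum_j[\Phi^{-1}]_{ij}+\sum_{j\ne i}[\Phi^{-1}]_{ij}(v_j-v_i)\le0.$$
Then $D_i^{(t-1)}\le0$, a contradiction. ∎

We now prove the theorem.

(a) If $t\kappa\le\tau_i$, then (6) and (13) show that $\bar Z^{(t)}_{i\hat y_i}=1$ and that every other entry of the row is smaller. Apply Lemma C.1.

(b) Let $t_1=\lceil T_l/\kappa\rceil+1$, so that $T_l\le(t_1-1)\kappa<T_{l'}$. By (6), column $l$ of $\bar Z^{(t_1)}$ is zero. Column $l'$ is strictly positive, since $h_S>0$ for nonempty $S$ when $\Phi$ has positive entries. By Lemma C.1, model $t_1$ ranks $l'$ above $l$ throughout $B$. By Lemma C.2, so does every later model. ∎

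**Remark 2 (Uniformity in $n$).** In the block model, fix $c$, $d>0$, $|\Omega|$, the proportions $n_{kl}/n$ and the ratio $\kappa/n$. If $T_{l'}\ge T_l+2\kappa$, then (b) holds with $K_0$ independent of $n$.

Indeed, for nonempty $S$ the entries of $w_S$ sum to at least $1$, so $h_S\ge d$. The limiting gap at round $t_1$ is therefore at least $d$. Both $t_1$ and $\rho$ are bounded independently of $n$. By symmetry and uniqueness, the error is the same on all instances with the same true and given label, and each such group is a fixed fraction of $B$. Thus Theorem 3.1(a) can replace Lemma C.1.

## D Proofs of Lemma 5.1 and Theorem 5.1

### D.1 Proof of Lemma 5.1

Fix $l$. By symmetry, all instances of class $k$ with given label $l$ have lost the same mass $x_k(s)$ by time $s$. While they remain in the support, their entry of $\Phi(Y_{\cdot l}(0)-Y_{\cdot l}(s))$ equals $s$. By (2), this reads
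$$\alpha(n_{kl})\,x_k(s)+d\sum_{j\in\Omega}n_{jl}\,x_j(s)=s.\tag{14}$$
Thus $\alpha(n_{kl})x_k(s)$ has a common value $\xi(s)$ for all surviving groups. This value is continuous and strictly increasing by (13). Group $j$ is eliminated when $\xi=\alpha(n_{jl})$, so $x_j=\min\{1,\xi/\alpha(n_{jl})\}$.

Substituting $\xi=\alpha(n_{kl})$ in (14) gives $\tau_{kl}$. Taking the largest $n_{kl}$ gives $T_l$. ∎

### D.2 Proof of Theorem 5.1

(i) Let $\tau^-<s<\tau^+$. All wrong labels have been eliminated, and every label in $\Omega$ survives. Hence $S_l(s)$ is the set of correctly labeled instances of class $l$ if $l\in\Omega$, and is empty otherwise. For $l\in\Omega$, the weights on this set sum to
$$W_l=\frac{n_{ll}}{1-c+c\,n_{ll}}<\frac1c.$$
Consider an instance of class $k$ at a round $t$ as in the statement. By (6), its limiting logit for $k$ is $1$ if it is correctly labeled, and $cW_k<1$ otherwise. Its logit for any other label $l$ is $dW_l$ or zero.

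The assumption on $n_{kk}$ gives $cW_k\ge d/c$ and $cW_k>0$. Therefore $k$ has the strictly largest logit, and Lemma C.1 applies. If $\tau^+-\tau^-\ge2\kappa$, the interval $[\tau^-+\kappa,\tau^+]$ contains a multiple of $\kappa$.

(ii) Choose $l\in\Omega$ with $T_l=\tau^+$, and let $t_0=\lceil\tau^+/\kappa\rceil$. Then $t_0\kappa<\tau^-$. For $t\le t_0$, Theorem 4.3(a) shows that some instance is still assigned its wrong label $l'$, chosen to be one eliminated at time $\tau^-$. Moreover, $T_{l'}\ge\tau^->t_0\kappa$. For $t>t_0$, Theorem 4.3(b) therefore shows that every instance of class $l$ is misclassified. ∎

## E Proofs of Theorems 6.1 and 6.2

### E.1 Proof of Theorem 6.1

Suppose $S$ contains $m_k$ instances of class $k$ for each $k\in\Omega$. Put
$$\Gamma_S=1+d\sum_{j\in\Omega}\frac{m_j}{\alpha(m_j)}\in[1,1+\gamma],\qquad \omega_k(S)=\frac1{\alpha(m_k)\,\Gamma_S}.$$
Substitution in (2) shows that, for an instance $i$ of class $k$,
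$$w_S(i)=\omega_k(S)\ \text{ if }i\in S,\qquad h_S(i)=1-(1-c)\,\omega_k(S)\ \text{ if }i\notin S.\tag{15}$$
For a second set $S'$ with counts $m'_k$, the bounds on $\Gamma$ give
$$\alpha(m_k)>(1+\gamma)\,\alpha(m'_k)\ \Longrightarrow\ \omega_k(S)<\omega_k(S').\tag{16}$$
By (13) and $\kappa<1/2$, no positive entry of a one-hot or two-hot target reaches zero within one round.

*The teacher.* In the limit, the given label has the largest logit on every instance. On a mislabeled instance of class $k$, label $k$ is strictly second, by (15), (16) and the first inequality in (7). By Lemma C.1, the exact teacher has these rankings for large $K$. Thus $k$ appears in all $n$ top-two lists of class $k$, while any $l\ne k$ appears in at most $n_{kk}+n_{kl}$ of them.

*The student.* Let $S_l$ be the set of instances whose list contains $l$. On an instance of class $k$ with list $\{k,l\}$, the limiting outputs are
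$$\tfrac12-\kappa\,\omega_k(S_k)\ \text{ at }k,\qquad \tfrac12-\kappa\,\omega_k(S_l)\ \text{ at }l,$$
and zero elsewhere. Both displayed values are positive. The first is larger, by (16) and the second inequality in (7). Lemma C.1, applied to the two-hot targets, completes the proof. ∎

### E.2 Proof of Theorem 6.2

*Construction.* Choose an integer $J\ge\max\{2,2/\delta\}$. Put $n=9^J$, and for $j=1,\dots,J$ put
$$v_j=3^j,\qquad g_j=n/v_j-1.$$
A *group of type $j$* consists of $g_j$ classes, with $n_{kk}=2v_j$ and $n_{kl}=v_j$ for distinct classes $k,l$ in the group. Every row and column of these counts sums to $(g_j+1)v_j=n$.

Each superclass contains $\prod_ig_i$ classes of each type, divided into such groups. Thus $m=J\prod_ig_i$, and each type holds a fraction $1/J$ of the instances.

By Lemma 5.1, wrong labels of type $j$ survive at least until time $\alpha(v_j)$. Every label of type $j$ vanishes at time $T^{(j)}=\alpha(2v_j)+dn$. Take $c=1/2$, and take $d>0$ small enough that (7) holds and
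$$T^{(j)}+1\le\alpha(v_{j+1})\qquad\text{for all }j<J.\tag{17}$$
This is possible because all these inequalities are strict at $d=0$. Indeed, $3v_j<n$, and at $d=0$ we have $\alpha(3v_j)-\alpha(2v_j)=v_j/2\ge3/2$. By Theorem 6.1, the PLL student is perfect for large $K$.

*Multi-round students.* Let $K$ exceed the threshold of Theorem 4.3, which does not depend on $t$. Fix $t\ge1$, and let $j^*$ be the largest $j$ with $\alpha(v_j)<t\kappa$, or zero if there is none.

- If $j>j^*$, Theorem 4.3(a) shows that every mislabeled instance of type $j$ is misclassified. The accuracy on this type is at most $2v_j/n\le2\cdot3^{-J}\le1/J$.
- If $j<j^*$, then (17) gives $t\kappa>T^{(j)}+\kappa$ and $T^{(J)}\ge T^{(j)}+\kappa$. By Theorem 4.3(b), no label of type $j$ is predicted in its superclass. The accuracy on this type is zero.
- Type $j^*$, if it exists, holds a fraction $1/J$ of the instances.

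The accuracy of model $t$ is therefore at most $2/J\le\delta$. ∎
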